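# A Short Proof of Generalized Fiducial Model Selection Consistency in High-Dimensional Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

GMTask, the generalized fiducial method of Wei and Lee (2022), treats multi-task learning as a sparse multivariate regression and attaches a probability to every candidate model. Its main theoretical guarantee is that the probability of the true model tends to one. This article gives a short and elementary proof. A single fractional moment removes all overfitted models, and a single normal tail bound reduces the underfitted models to the overfitted ones. The proof controls the total probability of the wrong models, so the original restriction on the number of screened models becomes unnecessary. The identifiability assumption is read as holding uniformly over the candidate models; two examples show that the theorem is false if it is imposed only one model at a time.

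**KEYWORDS:** Fractional moments; GMTask; Large $p$ small $n$; Multivariate regression; Wilks' statistic

## 1. Introduction

In multi-task learning, several related responses are modeled together so that each can benefit from the others. With $n$ observations, $p$ predictors and $m$ tasks, a common formulation is

$$Y_{n\times m}=X_{n\times p}B_{p\times m}+E_{n\times m},\tag{1}$$

where the rows of $E$ are independent centered normal vectors with a common covariance matrix, and only a few rows of $B$ are nonzero. Wei and Lee (2022) used generalized fiducial inference (GFI) to put a probability distribution on the possible sets of nonzero rows. Their Theorem 1 states that this distribution concentrates on the true set, even when $\log p$ is almost as large as $n$.

Their proof combines digamma and trigamma formulas for the log-determinant of a Wishart matrix, Stirling's approximation, a matrix central limit theorem and a second-order stochastic expansion. A counting step based on variable screening then passes from the best wrong model to the sum over wrong models. The estimates are derived for one model at a time, and their uniformity over the growing model class is not verified.

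Several earlier results are closely related. Lai, Hannig, and Lee (2015) obtained the single-task predecessor of the theorem, with the same screening condition. Luo and Chen (2013) proved consistency of the extended BIC for a single task by expanding chi-square tails. Their bound carries a factor $1+o_P(1)$ in front of $\log p$, which the penalty used here has no room to absorb. Koner and Williams (2021) proved consistency for a different multivariate fiducial distribution, supported on $\epsilon$-admissible models.

The proof in this article rests on one finite-sample inequality: for an overfitted model, the moment generating function of the log-likelihood ratio statistic is bounded by that of its chi-square approximation. The inequality follows from a change of variable, and it turns the sum over overfitted models into a geometric series. Underfitted models then need only the inequality $|I+C|\ge 1+\operatorname{tr}C$ for positive semidefinite $C$, and the tail of a scalar normal variable. No limiting distribution, stochastic expansion, Stirling formula or screening argument is used, and both conclusions of the theorem come from the same bound.

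The individual devices have precedents. The beta factorization of a determinant ratio is due to Wilks (1932), and Wallace (1959) gave finite-sample comparisons of a similar kind for Student's $t$. Bounding a sum through a fractional power is familiar from coding theory (Gallager 1965) and Bayesian consistency (Walker 2004). Rossell (2018) proved posterior concentration by adding up model-wise expectations. Comparing a model with its union with the true model is standard (e.g., Kono and Kubokawa 2022), and the normal union bound appears in Luo and Chen (2013). The contribution here is to combine these devices into a short and complete argument.

Section 2 recalls the fiducial probabilities and Section 3 states the results. Section 4 examines the assumptions through two examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Background of GMTask

A model is a subset $M\subseteq\{1,\dots,p\}$. Let $X_M$ consist of the corresponding columns of $X$, let $H_M$ be the orthogonal projection onto their span, with $H_\emptyset=0$, and put $S_M=Y^T(I_n-H_M)Y$. GMTask uses the minimum description length penalty

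$$q(M)=|M|\Big(\frac m2\log n+\log p\Big).$$

With $\nu_k=(n-k-m)/2$, the fiducial probability of a model of size $k$ is

$$r(M)\propto R(M)=\Gamma_m(\nu_k)\,|\pi S_M|^{-\nu_k}\,[(n-k)m]^{1/2}\,(n^{m/2}p)^{-k},\tag{2}$$

where $\Gamma_m(a)=\pi^{m(m-1)/4}\prod_{i=1}^m\Gamma\{a-(i-1)/2\}$. This is Equation (10) of Wei and Lee (2022). We take it as the definition of $r$, and no other fact about GFI is needed.

## 3. Theoretical Properties

### 3.1. Preliminaries and Notations

The design is treated as fixed. The true model $M_0$ has size $k_0\ge1$, and

$$Y=X_0B_0+U\Sigma_0^{1/2},$$

where $X_0=X_{M_0}$ and $U$ has independent standard normal entries. All of $p$, $k_0$ and $m$ may depend on $n$. For a constant $c>1$, let

$$\mathcal M=\{M:|M|\le ck_0\},\qquad \mathcal M_-=\{M\in\mathcal M:M_0\not\subseteq M\}.$$

Write $\mu=X_0B_0\Sigma_0^{-1/2}$, so that the noncentrality matrix of $M$ is $\Delta(M)=\mu^T(I_n-H_M)\mu$. The Frobenius norm is denoted by $\|\cdot\|$.

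The covariance matrix $\Sigma_0$ is positive definite and either fixed or, more generally, such that $\log|\Sigma_0|=O(m)$. Some such convention is implicit in the original theorem: multiplying $Y$ by $t>0$ leaves $\Delta(M)$ unchanged but multiplies $r(M)/r(M_0)$ by $t^{m(|M|-k_0)}$.

### 3.2. Assumptions

Wei and Lee (2022) make three assumptions. Their second asks that $n^{-1}X_M^TX_M$ have a positive definite limit for all $M\in\mathcal M$, and that $n^{-1}\Delta(M)$ have a nonzero limit for all $M\in\mathcal M_-$. Because $\mathcal M$ grows with $n$, the words "for all" must be understood uniformly; otherwise the theorem is false (Section 4). We state the assumption in this uniform sense. Only the bounds are retained, and convergence is not required.

**(A1)** $M_0\in\mathcal M$.

**(A2)** There is a constant $\delta>0$ such that, for all large $n$:

- (a) $n^{-1}\operatorname{tr}\Delta(M)\ge\delta$ for every $M\in\mathcal M_-$;
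- (b) for every $M\in\mathcal M$, $n^{-1}\operatorname{tr}\Delta(M)\le1/\delta$ and the eigenvalues of $n^{-1}X_M^TX_M$ lie in $[\delta,1/\delta]$.

**(A3)** Screening produces a possibly random class $\mathcal M^*\subseteq\mathcal M$ with $P(M_0\in\mathcal M^*)\to1$ and $\log|\mathcal M_j^*|=o(j\log n)$, where $\mathcal M_j^*$ collects its members of size $j$.

### 3.3. Main Result

The argument depends only on how the penalty of the true model compares with the weakest signal. Define

$$q_0=q(M_0),\qquad \tau=\min\Big\{n,\ \min_{M\in\mathcal M_-}\operatorname{tr}\Delta(M)\Big\}.$$

**Theorem 1.** *If $m^2=o(n)$ and $q_0=o(\tau)$ as $n\to\infty$, then*

$$\sum_{M\in\mathcal M,\ M\ne M_0}\frac{r(M)}{r(M_0)}\xrightarrow{P}0.\tag{3}$$

The theorem of Wei and Lee (2022) is the first part of the following corollary.

**Corollary 1.** *Let $n,p\to\infty$ with $\log p=o(n)$ and $k_0+m=o(\log n)$.*

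*(i) Under A1 and A2,*

$$\max_{M\in\mathcal M,\ M\ne M_0}\frac{r(M)}{r(M_0)}\xrightarrow{P}0,\tag{4}$$

*and under A1–A3,*

$$\frac{r(M_0)}{\sum_{M\in\mathcal M^*}r(M)}\xrightarrow{P}1.\tag{5}$$

*(ii) These conclusions remain valid if A2(b) is weakened to $k_0\log p=o(n)$ and the bound on $|\mathcal M_j^*|$ is removed from A3.*

Assumption A2(b) forces $k_0$ to be bounded, as does the existence of a limit for the $k_0\times k_0$ matrix $n^{-1}X_0^TX_0$ in the original wording. Part (ii) covers true models of diverging size, which Wei and Lee also intended to allow. Example 2 shows that its range $k_0\log p=o(n)$ cannot be enlarged.

## 4. Two Examples

In both examples $m=1$, $\Sigma_0=1$, and $e_1,\dots,e_n$ are orthogonal vectors of squared length $n$. The $j$th column of $X$ is $X_{(j)}$. Both examples obey the growth rates of Corollary 1, and for each fixed $M$ the limits in the original second assumption exist and are nondegenerate.

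*Example 1 (the lower bound must be uniform).* Take $p=n$, $M_0=\{1\}$, $B_0=1$, $X_{(1)}=e_1$, and $X_{(j)}=e_1+2^{-j}e_j$ for $j\ge2$. The columns are linearly independent, and for fixed $M$ neither $n^{-1}X_M^TX_M$ nor $n^{-1}\Delta(M)$ depends on $n$. The required limits therefore exist.

However, $H_{\{n\}}-H_{\{1\}}$ has operator norm at most $2^{-n}$, and $\|Y\|^2/S_{\{1\}}=O_P(1)$. Hence

$$\frac{r(\{n\})}{r(M_0)}=\{1+O_P(2^{-n})\}^{-(n-2)/2}\xrightarrow{P}1.$$

Thus (4) fails, and (5) fails for $\mathcal M^*=\{M_0,\{n\}\}$.

*Example 2 (the range in part (ii) is sharp).* Take any $k_0$ and $p$ with the rates of Corollary 1 such that $k_0\log p\ge b^2n$ for a constant $b>0$. Necessarily $k_0\to\infty$. Let $M_0=\{1,\dots,k_0\}$, let every true coefficient equal $b$, and set

$$X_{(j)}=e_j\quad(j<k_0),\qquad X_{(k_0)}=e_{k_0}-\sum_{j<k_0}e_j.$$

Choose the other columns in general position in the orthogonal complement of these. Then $\mu=be_{k_0}$.

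A model omitting $k_0$ has all its columns orthogonal to $e_{k_0}$, and a model omitting $j<k_0$ has all its columns orthogonal to $e_j+e_{k_0}$. So $b^2/2\le n^{-1}\Delta(M)\le b^2$ throughout $\mathcal M_-$, and A2(a) holds. For fixed $M$, eventually $n^{-1}X_M^TX_M=I$ and $n^{-1}\Delta(M)=b^2$.

Now $S_{\{1\}}/S_{M_0}\to1+b^2$ in probability, so (6) below gives

$$\log\frac{r(\{1\})}{r(M_0)}=k_0\log p-\frac n2\log(1+b^2)+o_P(n)\ge\frac{b^2n}{2}+o_P(n).$$

Thus (4) fails, and (5) fails for $\mathcal M^*=\{M_0,\{1\}\}$.

## 5. Conclusion

The consistency of GMTask follows from a moment bound for Wilks' statistic, a geometric series and a normal tail bound. Since these estimates hold at finite $n$, they can be summed over the whole candidate class. Screening remains useful for computation, but consistency asks only that it retain the true model.

## Appendix A. Proof of Theorem 1

Let $W_M=(\mu+U)^T(I_n-H_M)(\mu+U)=\Sigma_0^{-1/2}S_M\Sigma_0^{-1/2}$, and put

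$$L_M=\big(|W_{M_0}|/|W_M|\big)^{\nu_{|M|}}.$$

**Lemma 1.** *Let $N\supseteq M_0$, $d=|N|-k_0$ and $\nu=\nu_{|N|}>0$. Then, for $0\le s<1$,*

$$\mathbb E\,L_N^s\le(1-s)^{-md/2}.$$

*Proof.* Put $b=(\operatorname{rank}X_N-\operatorname{rank}X_0)/2\le d/2$. If $b=0$ then $L_N=1$, so assume $b\ge1/2$.

Let $u_1,\dots,u_m$ be the columns of $U$. Since $W_N=U^T(I_n-H_N)U$, Gram–Schmidt gives $|W_N|=\prod_i Q_i(N)$, where $Q_i(N)$ is the squared distance from $u_i$ to the span of $X_N,u_1,\dots,u_{i-1}$. The same holds for $M_0$. Therefore $L_N=\prod_ie^{\nu t_i}$ with $t_i=\log\{Q_i(M_0)/Q_i(N)\}$.

Given $u_1,\dots,u_{i-1}$, the variables $Q_i(N)$ and $Q_i(M_0)-Q_i(N)$ are independent $\chi^2_{2a}$ and $\chi^2_{2b}$, where

$$a=(n-\operatorname{rank}X_N-i+1)/2\ge\nu+1/2.$$

So $e^{-t_i}$ is $\mathrm{Beta}(a,b)$, independently of $t_1,\dots,t_{i-1}$. The density of $t_i$ is thus proportional to $e^{-at}(1-e^{-t})^{b-1}=e^{-\nu t}t^{b-1}w(t)$, where

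$$w(t)=e^{-(a-\nu-1/2)t}\Big(\frac{t}{e^t-1}\Big)^{1/2}\Big(\frac{1-e^{-t}}{t}\Big)^{b-1/2}.$$

Each factor of $w$ is nonincreasing. Substituting $t/(1-s)$ for $t$ in the numerator of the expectation gives

$$\mathbb E\,e^{s\nu t_i}=(1-s)^{-b}\,\frac{\int_0^\infty e^{-\nu t}t^{b-1}w\{t/(1-s)\}\,dt}{\int_0^\infty e^{-\nu t}t^{b-1}w(t)\,dt}\le(1-s)^{-d/2}.$$

Multiply over $i$. □

*Proof of Theorem 1.* The hypotheses give $k_0=o(n)$, $\log(np)=o(n)$ and $\tau\to\infty$. Only models of size $k\le(c+1)k_0$ will occur, so we may assume $n/4\le\nu_k\le n/2$. All constants in $O(\cdot)$ are deterministic and do not depend on the model.

Let $\mathcal E$ be the event that all eigenvalues of $W_{M_0}$ lie in $[n/2,2n]$. As $W_{M_0}$ is standard Wishart with $n-k_0$ degrees of freedom,

$$\mathbb E\|W_{M_0}-(n-k_0)I_m\|^2=(n-k_0)m(m+1)=o(n^2),$$

and hence $P(\mathcal E)\to1$.

Write $R(M)=g_{|M|}L_M$, where $g_k$ is the expression in (2) with $S_{M_0}$ in place of $S_M$. Log-convexity of $\Gamma$ gives $\sqrt{x-1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$, so $\Gamma_m(\nu_{k+1})/\Gamma_m(\nu_k)=e^{O(m)}n^{-m/2}$. On $\mathcal E$ we also have $|\pi S_{M_0}|^{1/2}=e^{O(m)}n^{m/2}$. Thus $g_{k+1}/g_k=e^{O(m)}/(n^{m/2}p)$, and

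$$\frac{r(M)}{r(M_0)}=\Big(\frac{e^{O(m)}}{n^{m/2}p}\Big)^{|M|-k_0}L_M=e^{O(q_0)}L_M\quad\text{on }\mathcal E.\tag{6}$$

The only growth condition used for (6) is $k_0+m^2=o(n)$.

**Case 1: overfitted models.** Let $T$ be the sum of $r(N)/r(M_0)$ over all $N\supsetneq M_0$ with $|N|\le(c+1)k_0$. Take

$$s=1-\frac1{\log(np)},$$

so that $p^{1-s}\le e$ and $n^{1-s}\le e$. At most $p^d$ of these models have size $k_0+d$. By the inequality $(\sum x_i)^s\le\sum x_i^s$, (6) and Lemma 1, there is a constant $K$ such that

$$\mathbb E(T^s\mathbf 1_{\mathcal E})\le\sum_{d\ge1}p^d\Big(\frac{e^{O(m)}}{n^{m/2}p}\Big)^{sd}(1-s)^{-md/2}\le\sum_{d\ge1}\Big(\frac{K\log(np)}{n}\Big)^{md/2}\to0.$$

Since $T^s\ge\min(T,1)$, it follows that $T\xrightarrow{P}0$.

**Case 2: underfitted models.** For $M\in\mathcal M_-$, let $N=M\cup M_0$ and $A_M=(H_N-H_M)(\mu+U)$. Since $H_N-H_M$ is an orthogonal projection,

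$$W_M=W_N+A_M^TA_M.$$

The mean of $A_M$ is $D=(I_n-H_M)\mu$, and $\|D\|^2=\operatorname{tr}\Delta(M)\ge\tau$. The component of $A_M$ along its mean, $\operatorname{tr}(D^TA_M)/\|D\|$, is normal with mean $\|D\|$ and variance one. Hence $P(\|A_M\|^2<\tau/4)\le e^{-\tau/8}$.

Because $|\mathcal M|\le(p+1)^{ck_0}=e^{O(q_0)}=e^{o(\tau)}$, the following hold together with probability tending to one: $\mathcal E$ occurs, $T\le1$, and $\|A_M\|^2\ge\tau/4$ for every $M\in\mathcal M_-$. We work on this event.

Either $N=M_0$ or $N$ is counted in $T$. So $r(N)\le r(M_0)$, and (6) gives $L_N\le e^{O(q_0)}$. Also $W_N\preceq W_{M_0}\preceq2nI_m$ and $\tau\le n$, so

$$\frac{|W_M|}{|W_N|}=|I_n+A_MW_N^{-1}A_M^T|\ge1+\frac{\|A_M\|^2}{2n}\ge1+\frac{\tau}{8n}\ge e^{\tau/(16n)}.$$

Consequently

$$L_M=L_N^{\nu_{|M|}/\nu_{|N|}}\Big(\frac{|W_N|}{|W_M|}\Big)^{\nu_{|M|}}\le e^{O(q_0)-\tau/64}.$$

Using (6) and $|\mathcal M|\le e^{O(q_0)}$ once more,

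$$\sum_{M\in\mathcal M_-}\frac{r(M)}{r(M_0)}\le e^{O(q_0)-\tau/64}\to0.$$

The two cases together give (3). □

## Appendix B. Proof of Corollary 1

*Proof.* We first check that A2 bounds $k_0$. Let $\beta_j$, $j\in M_0$, be the rows of $B_0\Sigma_0^{-1/2}$. Then

$$\delta n\le\operatorname{tr}\Delta(M_0\setminus\{j\})\le\|X_{(j)}\|^2\|\beta_j\|^2\le n\|\beta_j\|^2/\delta,$$

so $\|\beta_j\|^2\ge\delta^2$. It follows that

$$n/\delta\ge\operatorname{tr}\Delta(\emptyset)\ge\delta n\sum_{j\in M_0}\|\beta_j\|^2\ge\delta^3nk_0.$$

Thus $k_0\le\delta^{-4}$ and $k_0\log p=o(n)$, so it suffices to prove part (ii).

Under the hypotheses of (ii), $m^2=o(n)$, $q_0=k_0\log p+o(\log^3n)=o(n)$ and $\tau\ge\min(1,\delta)n$. Theorem 1 shows that the sum $V$ in (3) tends to zero in probability. The maximum in (4) is at most $V$. Whenever $M_0\in\mathcal M^*$, the ratio in (5) lies between $1/(1+V)$ and $1$. □

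## References

Gallager, R. G. (1965), "A Simple Derivation of the Coding Theorem and Some Applications," *IEEE Transactions on Information Theory*, 11, 3–18.

Koner, S., and Williams, J. P. (2021), "The EAS Approach to Variable Selection for Multivariate Response Data in High-Dimensional Settings," arXiv:2107.04873.

Kono, H., and Kubokawa, T. (2022), "Consistent Bayesian Information Criterion Based on a Mixture Prior for Possibly High-Dimensional Multivariate Linear Regression Models," arXiv:2208.09157.

Lai, R. C. S., Hannig, J., and Lee, T. C. M. (2015), "Generalized Fiducial Inference for Ultrahigh-Dimensional Regression," *Journal of the American Statistical Association*, 110, 760–772.

Luo, S., and Chen, Z. (2013), "Extended BIC for Linear Regression Models with Diverging Number of Relevant Features and High or Ultra-High Feature Spaces," *Journal of Statistical Planning and Inference*, 143, 494–504.

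Rossell, D. (2018), "Concentration of Posterior Probabilities and Normalized $L_0$ Criteria," arXiv:1806.04071.

Walker, S. (2004), "New Approaches to Bayesian Consistency," *The Annals of Statistics*, 32, 2028–2043.

Wallace, D. L. (1959), "Bounds on Normal Approximations to Student's and the Chi-Square Distributions," *The Annals of Mathematical Statistics*, 30, 1121–1130.

Wei, Z., and Lee, T. C. M. (2022), "High-Dimensional Multi-Task Learning using Multivariate Regression and Generalized Fiducial Inference," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2022.2090946.

Wilks, S. S. (1932), "Certain Generalizations in the Analysis of Variance," *Biometrika*, 24, 471–494.
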